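# Regularity of optimal velocities under an interiority hypothesis on mixed constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum principle for mixed equality constraints remains valid when the rank condition is exchanged for interiority and convexity hypotheses. We ask how much regularity of the minimizer can be added to its conclusions, assuming $C^2$ data, a compact control set, normal multipliers and a cost containing the term $|\dot x|^2$. The answer depends on the number $k$ of constraints. The $L^2$ modulus of continuity of the optimal velocity is $O(h)$ for $k=0$, $O(h\log^3(1/h))$ for $k=1$, and $O(h^{1/2+1/(4k+6)})$ in general. Convex problems with polynomial cost and constraint functions, and suitably constructed control sets, show that a power of the logarithm is needed for $k=1$, where the optimal velocity can already be nowhere differentiable. They also show that a power of $h$ is lost for every $k\ge2$, and that the best exponent tends to $1/2$ as $k\to\infty$.

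*Keywords:* optimal control; maximum principle; mixed constraints; interiority hypothesis; regularity of minimizers.

## 1. Introduction

This paper concerns the problem

$$
\text{(P)}\quad
\begin{cases}
\text{Minimize } g(x(0),x(1))+\displaystyle\int_0^1\{|\dot x(t)|^2+L(t,x(t),u(t))\}\,dt\\
\text{subject to}\\
\dot x(t)=f(t,x(t),u(t))\quad\text{a.e.}\\
0=b(t,x(t),u(t))\quad\text{a.e.}\\
u(t)\in U\quad\text{a.e.}\\
(x(0),x(1))\in C,
\end{cases}
$$

in which $x(t)\in\mathbb R^n$, $U\subset\mathbb R^m$ and $b$ takes values in $\mathbb R^k$. The case $k=0$ means that there is no mixed constraint. A *process* is a pair $(x,u)$, with $x$ absolutely continuous and $u$ measurable, which satisfies the three pointwise constraints.

Developing an idea of Schwarzkopf (1976), de Pinho, Vinter & Zheng (2001) proved a maximum principle for mixed constraints which needs no rank condition. They assume that the generalized velocity set is convex and that, along the minimizer $(\bar x,\bar u)$,

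$$
\delta\mathbb B\subset b(t,\bar x(t),U)\quad\text{a.e.}\tag{1.1}
$$

for some $\delta>0$, where $\mathbb B$ is the closed unit ball. See Clarke, Ledyaev & de Pinho (2011) for a later treatment. The resulting conditions have the classical form. Our question is whether they can be supplemented, as the classical conditions can, by a regularity theorem.

For smooth convex problems whose cost is strongly convex in the control, Hager (1979) obtained Lipschitz optimal controls and multipliers under linear independence of the gradients of all active constraints, including those which describe $U$. Robinson (1982) showed that Slater's condition does not suffice for Lipschitz dependence in parametric programming. With finitely many smooth constraints, the solution of such a strongly convex program is nevertheless Lipschitz at each point (see Mestres, Allibhoy & Cortés, 2023), and so is differentiable almost everywhere. The closest earlier work in optimal control is that of Shvartsman & Vinter (2006). For convex control sets moving in a Lipschitz manner, they proved Hölder continuity of optimal controls with exponent $1/2$ and showed that Lipschitz continuity can fail.

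The hypotheses of de Pinho *et al.* (2001) concern the values taken by $(f,b)$, and are indifferent to the way in which $u$ labels them. This is what lets $u$ contain the algebraic variables of a degenerate differential algebraic system. We keep this feature by making the cost strongly convex in the velocity only. We also take the data to be smooth and $U$ to be fixed, so that no roughness enters through the time dependence.

The regularity is then governed by the number of constraints. The table gives the order of $\|\dot{\bar x}(\cdot+h)-\dot{\bar x}\|_{L^2}$ for normal extremals, under hypotheses H1–H3 of Section 3.

| Constraints | Upper bound | Reached by a minimizer along a sequence $h\to0$ |
|---|---|---|
| $k=0$ | $h$ | $h$ |
| $k=1$ | $h\log^3(1/h)$ | $h\log^\kappa(1/h)$, for some $\kappa>0$ |
| $k\ge2$ | $h^{1/2+1/(4k+6)}$ | $h^{\sigma_k}$, with $\sigma_k<1$ and $\sigma_k\le\frac12+O(k^{-1/3}\log k)$ |

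In fact *every* function with one of the last two moduli of continuity in the right-hand column is an optimal velocity. A single scalar constraint can therefore leave the optimal trajectory without a second derivative at any time. We do not determine the best power of the logarithm for $k=1$, or the best exponent for $k\ge2$.

The proofs reduce the maximum condition to an inequality between pairs of times. The upper bounds follow from this inequality, and each of its solutions generates a control problem. The solutions use several ideas from elsewhere. Those for $k\ge2$ are related to the rough vertical curves in the Heisenberg group studied by Kozhevnikov (2015) and Antonelli & Young (2024). The solution for $k=1$ uses a variant of the four-adic martingale of Kahane (1969). For large $k$ we use random sampling to represent an ordering in low dimension, as in work on approximate rank (Alon *et al.*, 2013).

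## 2. Preliminaries

The letter $K$ denotes a constant which may change from line to line. For a continuous function $v:[0,1]\to\mathbb R^n$ put

$$
\Delta(v,h):=\Big(\int_0^{1-h}|v(t+h)-v(t)|^2dt\Big)^{1/2},\qquad
\mathcal E(v,N):=\sup\sum_i\frac{|v(t_{i+1})-v(t_i)|^2}{t_{i+1}-t_i}.
$$

The supremum is over increasing sequences in $[0,1]$ with at most $N$ steps. Splitting a sequence in two, and splitting the integral along progressions $t+ih$, give

$$
\mathcal E(v,2N)\le2\mathcal E(v,N),\qquad \Delta(v,h)^2\le h^2\mathcal E(v,\lfloor1/h\rfloor).\tag{2.1}
$$

By the classical criterion of F. Riesz, $v\in W^{1,2}$ if and only if $\sup_N\mathcal E(v,N)<\infty$.

**Definition 2.1** A *$k$-system* on a set $T\subset[0,1]$ consists of bounded measurable functions $c,\alpha:T\to\mathbb R$ and $\beta,q:T\to\mathbb R^k$. Its *excess* is

$$
S(t,s):=c(t)-c(s)+(s-t)\big(\alpha(t)+\beta(t)\cdot q(s)\big).
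$$

Writing $\phi:=\alpha+\beta\cdot q$, we have $S(t,s)+S(s,t)=(s-t)\,\omega(t,s)$, where

$$
\begin{aligned}
\omega(t,s)&:=\alpha(t)-\alpha(s)+\beta(t)\cdot q(s)-\beta(s)\cdot q(t)\\
&\phantom{:}=\phi(t)-\phi(s)+(\beta(t)+\beta(s))\cdot(q(s)-q(t)).
\end{aligned}\tag{2.2}
$$

We record Theorem 3.1 of de Pinho *et al.* (2001) in the case of smooth data and a compact control set.

**Theorem 2.2** *Let $(\bar x,\bar u)$ minimize $g(x(0),x(1))$ under the constraints of* (P). *Suppose that $U$ is compact, $C$ is closed, $g$ is locally Lipschitz, $f$ and $b$ are $C^1$, the sets $(f,b)(t,x,U)$ are convex, and* (1.1) *holds. Put $H=p\cdot f+q\cdot b$. Then there are an absolutely continuous $p$, an integrable $q$ and $\lambda\ge0$, with $(p,\lambda)\neq0$, such that*

$$
-\dot p(t)=H_x(t,\bar x(t),p(t),q(t),\bar u(t))\quad\text{a.e.},\tag{2.3}
$$

$$
H(t,\bar x(t),p(t),q(t),\bar u(t))=\max_{u\in U}H(t,\bar x(t),p(t),q(t),u)\quad\text{a.e.},\tag{2.4}
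$$

*and $(p(0),-p(1))\in(N_C+\lambda\partial g)(\bar x(0),\bar x(1))$, with the limiting normal cone and subdifferential.*

## 3. Main results

Our hypotheses on (P) and on a process $(\bar x,\bar u)$ are as follows.

**H1.** $L$, $f$ and $b$ are of class $C^2$, $U$ is compact, $g$ is locally Lipschitz and $C$ is closed.

**H2.** The interiority condition (1.1) holds for some $\delta>0$.

**H3.** The set $\{(L,f,b)(t,x,u):u\in U\}$ is convex for all $(t,x)$.

From now on the Hamiltonian is

$$
H(t,x,p,q,u):=p\cdot f+q\cdot b-L-|f|^2.
$$

We call $(\bar x,\bar u)$ a *normal extremal*, with multipliers $(p,q)$, if (2.3) and (2.4) hold for this $H$, with $p$ absolutely continuous and $q$ integrable.

Under H1–H3, Theorem 2.2 applies to a minimizer of (P) after the usual reduction. Take a smooth function $F(t,x)\ge\max_U|f|^2$, and add a control $r\in[0,1]$ and a cost variable with

$$
\dot x_0=L+(1-r)|f|^2+rF.
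$$

The enlarged velocity set is convex by H3. If $\lambda>0$, the minimizer is a normal extremal. This is automatic when the right endpoint is free: $\lambda=0$ would give $|q|\le K|p|$ by H2 and (2.4), together with $p(1)=0$, and so $p\equiv0$ by Gronwall's lemma.

**Theorem 3.1 (Regularity)** *Let $(\bar x,\bar u)$ be a normal extremal with multipliers $(p,q)$, and assume* H1–H3. *Then $v:=\dot{\bar x}$ has a representative which is Hölder continuous with exponent $1/2$. Moreover, for some $K$ and all $0<h\le1/2$:*

(i) *if $k=0$, or if $q$ agrees a.e. with a function of bounded variation, then $v\in W^{1,2}$ and $\Delta(v,h)\le Kh$;*

(ii) *if $k=1$, then $\Delta(v,h)\le Kh\log^3(1/h)$;*

(iii) *for every $k$, $\Delta(v,h)\le Kh^{1/2+1/(4k+6)}$.*

For the converse we use a convex problem in which only the control set remains to be chosen:

$$
(\mathrm P_U)\quad
\begin{cases}
\text{Minimize }\displaystyle\int_0^1\{|\dot x(t)|^2+y_0(t)+t\,y_1(t)\}\,dt\\
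\text{subject to}\\
\dot x(t)=w(t),\qquad 0=z_0(t)+t\,z_1(t)\quad\text{a.e.}\\
u(t)=(w,y_0,y_1,z_0,z_1)(t)\in U\quad\text{a.e.}\\
x(0)=0.
\end{cases}
$$

Here $w\in\mathbb R^n$, $y_0,y_1\in\mathbb R$ and $z_0,z_1\in\mathbb R^k$. Hypotheses H1 and H3 hold whenever $U$ is compact and convex.

**Theorem 3.2 (Realization)** *There are absolute constants $\kappa\in(0,1)$ and $K_0$, and exponents $\sigma_k\in(1/2,1)$ for $k\ge2$ with*

$$
\sigma_k\le\tfrac12+K_0k^{-1/3}\log k,
$$

*for which the following holds. Define*

$$
\mu_1(h):=h\log^\kappa(e/h),\qquad\mu_k(h):=h^{\sigma_k}\quad(k\ge2).
$$

*Let $k\ge1$, and let $v:[0,1]\to\mathbb R^n$ satisfy $|v(s)-v(t)|\le K\mu_k(|s-t|)$ for some $K$ and all $s\ne t$. Then there is a compact convex set $U$ such that $(\mathrm P_U)$, with $k$ constraints, satisfies* H1–H3 *and has $\bar x(t)=\int_0^tv$ as its unique optimal state trajectory.*

The next example shows that these classes contain functions which are rough at every time.

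**Example 1** Fix $k\ge1$ and write $\mu=\mu_k$. On $(0,1]$ the function $\mu$ increases and $\mu(h)/h$ decreases, and $\mu(h)/h\to\infty$ as $h\downarrow0$. Choose $h_i\downarrow0$ with

$$
\mu(h_{i+1})\le\frac{\mu(h_i)}{100},\qquad \frac{\mu(h_{i+1})}{h_{i+1}}\ge100\,\frac{\mu(h_i)}{h_i},
$$

and set

$$
v(t):=\sum_i\mu(h_i)\cos(\pi t/h_i).
$$

For an increment of length $h$, estimate the terms with $h_i\ge h$ by their derivatives and the others by their amplitudes. This gives $|v(t+h)-v(t)|\le K\mu(h)$. Hence $v$ is the optimal velocity of a problem $(\mathrm P_U)$ with $k$ constraints.

On any interval of length $h_i$, the $i$th term has oscillation at least $\mu(h_i)$. The other terms together have oscillation at most $(\pi+2)\mu(h_i)/99<\mu(h_i)/10$. It follows that $v$ has a finite derivative nowhere. The same estimate gives $\Delta(v,h_i)\ge\mu(h_i)$ for large $i$.

Let $\theta_k$ be the supremum of those $\theta\le1$ for which $\Delta(\dot{\bar x},h)=O(h^\theta)$ along every normal extremal of every problem with $k$ constraints satisfying H1–H3.

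**Corollary 3.3** *We have $\theta_0=\theta_1=1$, whereas*

$$
\frac12+\frac1{4k+6}\le\theta_k\le\sigma_k<1\qquad(k\ge2).
$$

*In particular $\theta_k\to1/2$. For each $k\ge1$ there is a problem satisfying* H1–H3 *whose unique optimal velocity is nowhere differentiable, and for which no multiplier $q$ has bounded variation on any subinterval.*

*Proof of Corollary 3.3.* The minimizers in Example 1 are normal extremals, because the right endpoint is free. The assertions about $\theta_k$ follow from this example and Theorem 3.1. If a multiplier $q$ in the example had bounded variation on a subinterval, then Theorem 3.1(i), whose proof applies on any interval, would make $v$ differentiable almost everywhere there. $\square$

In $(\mathrm P_U)$ the Jacobian $\nabla_ub$ is itself onto. The degeneracy lies in the way the constraint meets the boundary of $U$, for which no smoothness is claimed.

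## 4. Proof of Theorem 3.1

We associate a $k$-system with the extremal and then estimate sums of the quantities $\omega$.

**Step 1** Let $T$ be a set of full measure on which the pointwise constraints, (1.1) and (2.4) hold. For $t\in T$ write

$$
H[t](u):=H(t,\bar x(t),p(t),q(t),u),\qquad v(t):=f(t,\bar x(t),\bar u(t)).
$$

If $q(t)\ne0$, we may test (2.4) with a control at which $b=\delta q(t)/|q(t)|$. Thus $q$ is bounded on $T$, and $p$ is Lipschitz by (2.3).

Take $s\in T$ and $u\in U$. By H3 some control realizes the midpoint of the values of $(L,f,b)(s,\bar x(s),\cdot)$ at $u$ and $\bar u(s)$. Testing (2.4) with that control yields

$$
H[s](\bar u(s))-H[s](u)\ge\tfrac12|f(s,\bar x(s),u)-v(s)|^2.\tag{4.1}
$$

For a function $\psi(t,x,u)$, let $\mathcal D\psi(t)$ denote $\psi_t+\psi_xv(t)$ evaluated at $(t,\bar x(t),\bar u(t))$. Complete $q$ to a $k$-system on $T$ by setting

$$
c(t):=\int_0^t\dot p\cdot v-H[t](\bar u(t)),\qquad
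\alpha:=\mathcal D(L+|f|^2)-p\cdot\mathcal Df,\qquad\beta:=-\mathcal Db.
$$

Also put

$$
e(t,s):=\Big|\int_t^s\big(|r-t|+|v(r)-v(t)|\big)\,dr\Big|.
$$

Each of the quantities

$$
(s-t)^2,\qquad \bar x(s)-\bar x(t)-(s-t)v(t),\qquad (p(s)-p(t))\cdot v(t)-\int_t^s\dot p\cdot v
$$

is $O(e(t,s))$. Since $b(t,\bar x(t),\bar u(t))=0$, Taylor's formula in $(t,x)$ gives

$$
H[s](\bar u(t))-H[t](\bar u(t))=\int_t^s\dot p\cdot v-(s-t)\big(\alpha(t)+\beta(t)\cdot q(s)\big)+O(e(t,s)).
$$

For $u=\bar u(t)$, the left side of (4.1) is therefore $S(t,s)+O(e(t,s))$. Hence there is a constant $K_1$ such that

$$
\tfrac14|v(s)-v(t)|^2\le S(t,s)+K_1e(t,s)\qquad(t,s\in T).\tag{4.2}
$$

Add (4.2) to the same inequality with $t$ and $s$ exchanged. As $\omega$ is bounded and $e(t,s)\le K|s-t|$, we obtain $|v(s)-v(t)|^2\le K|s-t|$. So $v$ extends to a Hölder continuous function on $[0,1]$, and $e(t,s)\le K|s-t|^{3/2}$. The same addition now gives

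$$
\frac{|v(s)-v(t)|^2}{2(s-t)}\le\omega(t,s)+K_2(s-t)^{1/2}\qquad(t<s\text{ in }T).\tag{4.3}
$$

**Step 2** We prove (iii). For almost every $t\in(0,h)$, all the points $t_i=t+ih$ of $[0,1]$ belong to $T$. Put $\zeta_i:=(\alpha,\beta,q)(t_i)$. These points lie in a fixed bounded subset of $\mathbb R^{2k+1}$.

Let $0<\varepsilon\le\sup|\omega|$. Suppose that $\omega(t_i,t_{i+1})>2\varepsilon$, and that $j>i$ satisfies $K_2(t_j-t_i)^{1/2}\le\varepsilon$. By (4.3) and antisymmetry, $\omega(t_j,t_{i+1})\le\varepsilon$. Formula (2.2) then forces $|\zeta_i-\zeta_j|\ge\varepsilon/K$.

A time interval of length $(\varepsilon/K_2)^2$ thus contains at most $K\varepsilon^{-2k-1}$ points $t_i$ with $\omega(t_i,t_{i+1})>2\varepsilon$. Altogether there are at most $\min\{1/h,K\varepsilon^{-2k-3}\}$ such points. Integration over $\varepsilon$ gives

$$
\sum_i\omega(t_i,t_{i+1})\le Kh^{-1+1/(2k+3)}.
$$

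By (4.3), $\sum_i|v(t_{i+1})-v(t_i)|^2\le Kh^{1/(2k+3)}$. Integrating over $t\in(0,h)$ proves (iii).

**Step 3** For one constraint the function $c$, which played no part in Step 2, gives a much stronger estimate.

**Lemma 4.1** *Let $N\ge2$. Consider a $1$-system with nonnegative excess on an increasing sequence $(t_i)$ with at most $N$ steps. If $|\alpha|,|\beta|,|q|\le1$, then*

$$
\sum_i\omega(t_i,t_{i+1})\le K\log^3N,
$$

*where $K$ is absolute.*

*Proof.* Use subscripts for values at the points $t_i$. Put $\ell_i(y):=\alpha_i+\beta_iy$ and $D_{ij}:=(c_j-c_i)/(t_j-t_i)$. For $i<j$, nonnegativity of the excess gives

$$
\ell_j(q_i)\le D_{ij}\le\ell_i(q_j),\qquad\omega_{ij}=\ell_i(q_j)-\ell_j(q_i)\ge0.\tag{4.4}
$$

Let $\nu:=\lceil\log_2N\rceil$ and $\eta:=1/(14\nu)$. For $0<\rho\le1$, consider the class of indices

$$
I:=\{i:\rho\le\beta_i<(1+\eta)\rho\},
$$

and for $i<j$ in $I$ set $F_{ij}:=\omega_{ij}+\rho|q_j-q_i|$.

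*(a) The sum of $F_{ij}$ over consecutive members of $I$ is at most $59\nu$.*

Let $Q$ be the sum of $\rho|q_j-q_i|$ over consecutive members, and put $E_{ij}:=\omega_{ij}+\eta\rho|q_j-q_i|$. In the second formula of (2.2), write $\beta_i+\beta_j$ as $2\rho$ plus a remainder of size at most $2\eta\rho$. Telescoping shows that, along any increasing chain in $I$,

$$
\sum\omega_{ij}\le8+2\eta Q,\qquad\sum E_{ij}\le8+3\eta Q.\tag{4.5}
$$

Since $\ell_i(q_j)+\ell_j(q_i)=\phi_i+\phi_j+(\beta_i-\beta_j)(q_j-q_i)$, (4.4) implies

$$
|2D_{ij}-\phi_i-\phi_j|\le E_{ij}.
$$

For $i<j<l$ in $I$ we have $D_{il}=\tau D_{ij}+(1-\tau)D_{jl}$ with $\tau\in(0,1)$. Consequently

$$
|\phi_j-(1-\tau)\phi_i-\tau\phi_l|\le E_{ij}+E_{jl}+E_{il}.
$$

Inserting $j$ between $i$ and $l$ in a chain therefore raises the variation of $\phi$ by at most twice the right side.

Start with the first and last members of $I$. In each round, insert a median member into every gap which still contains members of $I$. After at most $\nu$ rounds all of $I$ is present. By (4.5), the variation of $\phi$ along $I$ is at most $4+4\nu(8+3\eta Q)$.

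Formula (2.2) also gives $2\rho|q_j-q_i|\le\omega_{ij}+|\phi_j-\phi_i|$. Summing, we find

$$
2Q\le44\nu+14\nu\eta Q=44\nu+Q.
$$

Thus $Q\le44\nu$, and the first sum in (4.5) is at most $15$. This proves (a).

*(b) If $i<l<j$, with $i,j\in I$ and $|\beta_l|\le2\rho$, then $\Omega:=\omega_{il}+\omega_{lj}\le10F_{ij}$.*

From (2.2),

$$
\Omega=\omega_{ij}+(\beta_l-\beta_i)(q_j-q_i)+(\beta_i-\beta_j)(q_l-q_i)\le4F_{ij}+\eta\rho|q_l-q_i|.\tag{4.6}
$$

Write $D_{ij}=\tau D_{il}+(1-\tau)D_{lj}$ with $\tau\in(0,1)$, and let $\ell:=\tau\ell_i+(1-\tau)\ell_j$. By (4.4),

$$
|\ell(q_l)-D_{ij}|\le\Omega,\qquad|\ell(q_i)-D_{ij}|\le\omega_{ij}+2\rho|q_j-q_i|\le2F_{ij}.
$$

The slope of $\ell$ is at least $\rho$, so $\rho|q_l-q_i|\le\Omega+2F_{ij}$. Substitution in (4.6) proves (b), since $\eta\le1/2$.

*(c) Summation over classes.*

Replacing $(\beta,q)$ by $(-\beta,-q)$ gives the same estimates for classes of negative $\beta_i$. The indices with $|\beta_i|\ge1/N$ fall into $O(\log^2N)$ classes. Assign each step $(i,i+1)$ with $\max(|\beta_i|,|\beta_{i+1}|)\ge1/N$ to the class of an endpoint at which this maximum is attained.

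Fix a class $I$. At most two of its assigned steps lie outside $[\min I,\max I]$, and each has $\omega\le4$. Between consecutive members $i<j$ of $I$, only the steps $(i,i+1)$ and $(j-1,j)$ can be assigned to $I$. Each of them, if assigned, has $\omega\le10F_{ij}$. This is immediate when $j=i+1$ and follows from (b) otherwise. By (a), the class contributes $O(\log N)$.

The unassigned steps join consecutive members of $\{i:|\beta_i|<1/N\}$. For $i<j$ in this set, $0\le\omega_{ij}\le\alpha_i-\alpha_j+2/N$. These steps therefore contribute at most $4$. $\square$

**Step 4** To prove (i) and (ii), we absorb the error in (4.2) into the system. Write $\mathcal E:=\mathcal E(v,N)$, where $N\ge2$. This is finite by Hölder continuity.

Take an increasing sequence $(t_i)$ in $T$ with at most $N$ steps, and let $o_i$ be the diameter of $v([t_i,t_{i+1}])$. Choosing two points which realize each diameter, and using the Cauchy–Schwarz inequality and (2.1), we get

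$$
\sum_io_i\le(2\mathcal E)^{1/2}.
$$

Let $W$ be the piecewise affine function with $W(t_i)=2\sum_{l<i}(t_{l+1}-t_l+o_l)$. Comparing the integrals over each step shows that, for all $i$ and $j$,

$$
e(t_i,t_j)\le\int_{t_i}^{t_j}(W(r)-W(t_i))\,dr.
$$

Replace $c$ by $c-K_1\int_{t_0}^tW$ and $\alpha$ by $\alpha-K_1W$, and mark the new quantities with tildes. By (4.2),

$$
\tilde S(t_i,t_j)\ge\tfrac14|v(t_j)-v(t_i)|^2,\qquad|\tilde\alpha|\le K(1+\mathcal E^{1/2}).
$$

It follows that

$$
\sum_i\frac{|v(t_{i+1})-v(t_i)|^2}{t_{i+1}-t_i}\le2\sum_i\tilde\omega(t_i,t_{i+1})\le K\Gamma\,(1+\mathcal E^{1/2}),\tag{4.7}
$$

where $\Gamma=1$ in case (i) and $\Gamma=\log^3N$ in case (ii). In case (i) the last inequality comes from the second formula of (2.2), after a null set has been removed from $T$. In case (ii) it comes from Lemma 4.1, applied after scaling $(\tilde c,\tilde\alpha,\beta,q)$ to meet its bounds.

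Since $T$ is dense and $v$ is continuous, the supremum of the left side of (4.7) is $\mathcal E$. Hence $\mathcal E\le K\Gamma^2$. Riesz's criterion and (2.1) give (i) and (ii). $\square$

## 5. Proof of Theorem 3.2

We first turn a $k$-system into a control set, and then construct systems with large excess. Throughout, $t\ne s$, $h:=|s-t|$ and $t_r:=t+r(s-t)$.

**Step 1** Suppose that a $k$-system on $[0,1]$ satisfies

$$
S(t,s)\ge\mu_k(h)^2/K.\tag{5.1}
$$

Multiplying $(c,\alpha,\beta)$ by a constant, we may assume that $S(t,s)\ge|v(s)-v(t)|^2$. For $\tau\in[0,1]$ define a point $u^\tau=(w,y_0,y_1,z_0,z_1)$ by the following identities in $t$:

$$
w=v(\tau),\qquad y_0+ty_1=c(\tau)-|v(\tau)|^2+(t-\tau)\alpha(\tau),\qquad z_0+tz_1=-(t-\tau)\beta(\tau).
$$

For $s\in[0,1]$ define the affine function

$$
A_s(u):=y_0+sy_1-q(s)\cdot(z_0+sz_1)+2v(s)\cdot w-|v(s)|^2-c(s).
$$

Then $A_s(u^\tau)=S(\tau,s)-|v(s)-v(\tau)|^2\ge0$, with equality when $s=\tau$.

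Choose $y^*$ so large that every $A_s$ is nonnegative at the points $(0,y^*,0,z,0)$ with $|z|\le1$. Choose $R$ so that these points and all the $u^\tau$ lie in $R\mathbb B$. Set

$$
U:=\{u\in R\mathbb B:A_s(u)\ge0\text{ for all }s\in[0,1]\}.
$$

This set is compact and convex, and H2 holds with $\delta=1$. Whenever $z_0+sz_1=0$,

$$
|w|^2+y_0+sy_1=c(s)+A_s(u)+|w-v(s)|^2.
$$

Every admissible process of $(\mathrm P_U)$ thus costs at least $\int_0^1c+\int_0^1|\dot x-v|^2$. The control $t\mapsto u^t$ is admissible and costs $\int_0^1c$. So $\int_0^tv$ is the unique optimal state trajectory.

It remains to construct systems satisfying (5.1). Adding zero components turns a $k$-system into a $k'$-system with the same excess for any $k'>k$. We therefore need only treat $k=1$, $k=2$ and large $k$.

**Step 2** For $k=1$ and $k=2$ we superpose oscillations. Each raises $S/h^2$ at much finer scales and may lower it near its own scale. If the amplitudes grow slowly enough, the accumulated gains exceed the losses. Fix $a:=1.01$.

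**Lemma 5.1** *Let $1=h_0>h_1>\cdots>0$ with $h_{j+1}\le h_j/256$, and put $e_j:=\min\{1,(h_j/h)^{1/4}\}$. Suppose that functions $R_j(t,s)$, $j\ge1$, satisfy*

$$
|R_j|\le10a^je_j\quad\text{for all }h,\qquad R_j\ge\tfrac12a^j\quad\text{for }h\le h_{j+1}.\tag{5.2}
$$

*Then $51+\sum_jR_j\ge a^J$ whenever $h_{J+1}<h\le h_J$.*

*Proof.* The terms with $j<J$ sum to at least $50(a^J-a)$. The remaining terms sum to at least

$$
-10a^J-10a^{J+1}\sum_{i\ge0}(a/4)^i\ge-24a^J.
$$

Adding the two estimates proves the lemma. $\square$

In the next two steps $B$ is a large integer, and the constants in $O(\cdot)$ are absolute. A subscript $<j$ or $>j$ denotes the sum over the corresponding indices $i\ge1$.

**Step 3** Let $k=2$. Put $h_j:=B^{-j}$ and $\rho_j:=(a/B)^{j/2}$, and define

$$
X_j:=\rho_j\sin B^jt,\qquad P_j:=2\rho_j\cos B^jt,\qquad Y_j:=-P_{<j}X_j-\tfrac12\rho_j^2\sin2B^jt.
$$

The series $X:=\sum X_j$, $P:=\sum P_j$ and $Y:=51t+\sum Y_j$ converge uniformly. Take

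$$
q:=(X,Y),\qquad\beta:=(P,1),\qquad\alpha:=-\beta\cdot q,\qquad c:=0.
$$

Write $\psi[t,s]:=(\psi(s)-\psi(t))/(s-t)$. Then $S/h^2=51+\sum R_j$, where

$$
\begin{aligned}
R_j&:=Y_j[t,s]+P(t)X_j[t,s]\\
&\phantom{:}=a^j\int_0^1\big(2\cos B^jt\,\cos B^jt_r-\cos2B^jt_r\big)\,dr+P_{>j}(t)X_j[t,s]-P_{<j}[t,s]X_j(s).
\end{aligned}
$$

The integral has modulus at most $\min\{3,5h_j/h\}\le5e_j$. When $h\le h_{j+1}$, it equals $1+O(1/B)$.

The second term is $O(B^{-1/2}a^je_j)$, because $P_{>j}=O(B^{-1/2}\rho_j)$ and $|X_j[t,s]|\le2\rho_jB^je_j$. For $i<j$ we have $e_i\le B^{(j-i)/4}e_j$, and so

$$
|P_i[t,s]X_j(s)|\le4\rho_iB^ie_i\rho_j\le4B^{-(j-i)/4}a^je_j.
$$

The third term is therefore $O(B^{-1/4}a^je_j)$. Thus (5.2) holds for a sufficiently large $B$, and Lemma 5.1 gives

$$
S(t,s)\ge a^{-1}h^{2-\log a/\log B}.
$$

This is (5.1) with $\sigma_2=1-\log a/(2\log B)$.

**Step 4** Let $k=1$. In Step 3, the second component of $q$ cancelled the interaction of each oscillation with the coarser ones. Now the cancellation must come from $c$, and it leaves an error of the kind made by the trapezoidal rule. We replace the cosine by a profile for which this error is small.

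We shall use the following consequence of integration by parts. If the integral of $\psi$ over every interval has modulus at most $I$, and $\chi$ is Lipschitz on $[0,1]$, then

$$
\Big|\int_0^1\chi(r)\psi(t_r)\,dr\Big|\le(|\chi(1)|+\operatorname{Lip}\chi)\,\frac Ih.\tag{5.3}
$$

**Lemma 5.2** *For each integer $N\ge10^4$ there is a $1$-periodic function $\psi_N$ with*

$$
|\psi_N|\le1,\qquad\operatorname{Lip}\psi_N\le4^N,\qquad\int_0^1\psi_N=0,\qquad\int_0^1\psi_N^2\ge\tfrac13,
$$

*such that, for all real $t$ and $s$,*

$$
\Big|\int_0^1(r-\tfrac12)\psi_N(t_r)\,dr\Big|\le12N^{-1/2}.\tag{5.4}
$$

*Proof.* Put $\varepsilon:=N^{-1/2}$. Let $\varpi$ be $1$-periodic, with values $-1,1,1,-1$ on the four quarters of $[0,1)$. For $0\le l\le N$ set

$$
\vartheta_l(t):=\varepsilon\sum_{0\le i<l}\varpi(4^it),\qquad G_l:=(\cos\varepsilon)^{N-l}\sin\vartheta_l.
$$

The function $G_l$ is constant on four-adic intervals of length $4^{-l}$. Its jumps are at most $2\varepsilon$, since different summands of $\vartheta_l$ jump at different points. Moreover $G_0=0$ and

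$$
G_{l+1}-G_l=(\cos\varepsilon)^{N-l-1}\sin\varepsilon\,\cos\vartheta_l\;\varpi(4^lt).
$$

This difference has mean zero on each of those four-adic intervals, and its integral over any interval has modulus at most $\varepsilon4^{-l}$. In particular $G_N$ has mean zero. The signs $\varpi(4^it)$ are independent on $[0,1]$, so

$$
\int_0^1G_N^2=\tfrac12(1-\cos^N2\varepsilon)\ge\tfrac12(1-e^{-2})>0.43.
$$

Let $l\le N$ be the largest nonnegative integer with $4^{-l}\ge h$, taking $l=0$ if $h>1$. Between $t$ and $s$ the oscillation of $G_l$ is at most $2\varepsilon$. Hence $G_l$ contributes at most $\varepsilon$ to the integral in (5.4). By (5.3), the differences $G_{i+1}-G_i$ with $l\le i<N$ contribute at most

$$
\sum_{l\le i<N}2\varepsilon4^{-i}/h\le11\varepsilon.
$$

So $G_N$ satisfies (5.4).

Finally let $\psi_N(t)$ be the average of $G_N$ over $[t,t+4^{-N}]$. Averaging preserves (5.4), the bound $1$ and the zero mean. It also gives $\operatorname{Lip}\psi_N\le2\varepsilon4^N$ and $|\psi_N-G_N|\le2\varepsilon$. Hence $\int_0^1\psi_N^2\ge0.43-4\varepsilon\ge1/3$. $\square$

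Now define

$$
N_j:=B^{4j},\qquad h_1:=B^{-2},\qquad h_{j+1}:=B^{-1}4^{-N_j}h_j^3,
$$

$$
\gamma_j(t):=\psi_{N_j}(t/h_j^3),\qquad\nu_j:=\int_0^1\psi_{N_j}^2.
$$

Then $h_j\le B^{-2j}$ and $\operatorname{Lip}\gamma_j\le1/(Bh_{j+1})$. The integrals of $\gamma_j$ and of $\gamma_j^2-\nu_j$ over any interval have modulus at most $h_j^3$. Set

$$
\beta_j:=2B^{-j}\gamma_j,\qquad q_j(t):=(aB)^j\int_0^t\gamma_j,\qquad c_j'':=2\beta_{<j}q_j'+4a^j(\gamma_j^2-\nu_j),
$$

with $c_j(0)=c_j'(0)=0$.

We have $|\beta_{<j}|\le1$ and $\operatorname{Lip}\beta_{<j}\le1/h_j$. Integration by parts shows that $q_j$ and $c_j'$ are $O((aB)^jh_j^2)$, which is summable. We thus obtain a $1$-system from

$$
\beta:=\sum\beta_j,\qquad q:=\sum q_j,\qquad c:=-51t^2+\sum c_j,\qquad\alpha:=c'-\beta q.
$$

Taylor's formula, applied to each $c_j$, gives $S/h^2=51+\sum R_j$ with

$$
R_j:=\int_0^1\big(\beta(t)q_j'(t_r)-(1-r)c_j''(t_r)\big)\,dr=a^j(I_1+I_2+I_3+I_4),
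$$

where

$$
\begin{aligned}
I_1&:=\int_0^1\big\{2\gamma_j(t)\gamma_j(t_r)-4(1-r)(\gamma_j(t_r)^2-\nu_j)\big\}\,dr,\\
I_2&:=B^j\beta_{>j}(t)\int_0^1\gamma_j(t_r)\,dr,\\
I_3&:=2B^j\beta_{<j}(t)\int_0^1(r-\tfrac12)\gamma_j(t_r)\,dr,\\
I_4&:=2B^j\int_0^1(1-r)\big(\beta_{<j}(t)-\beta_{<j}(t_r)\big)\gamma_j(t_r)\,dr.
\end{aligned}
$$

By (5.3), $|I_1|\le\min\{4,6h_j^3/h\}\le6e_j$. If $h\le h_{j+1}$, then $|\gamma_j(t_r)-\gamma_j(t)|\le1/B$, and so

$$
I_1=2\nu_j+O(1/B)\ge\tfrac23-O(1/B).
$$

For the other terms, (5.3) and (5.4) give

$$
|I_2|\le4B^{-1}\min\{1,h_j^3/h\},\qquad|I_3|\le2B^j\min\{12B^{-2j},2h_j^3/h\},\qquad|I_4|\le4B^jh_j^2.
$$

In the last estimate we used that the factor multiplying $\gamma_j(t_r)$ in the integrand vanishes at $r=1$ and has Lipschitz constant at most $2h/h_j$. All three bounds are $O(e_j/B)$. Hence (5.2) holds for a sufficiently large $B$.

By induction, $\log(e/h_j)\le B^{4j}$. For $h_{J+1}<h\le h_J$, Lemma 5.1 therefore yields

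$$
S(t,s)\ge a^Jh^2\ge a^{-1}h^2\log^{2\kappa}(e/h),\qquad\kappa:=\frac{\log a}{8\log B}.
$$

This is (5.1) for $k=1$.

**Step 5** Finally let $k$ be large. For an integer $M\ge2$ put

$$
\eta:=\frac{0.4}{\log16M},\qquad N:=\lceil13\log^3(16M)\rceil.
$$

On $\mathbb C^N$ consider the antisymmetric real bilinear form $\{z,z'\}:=\operatorname{Im}\sum_l\bar z_lz_l'$. We claim that there are unit vectors $\zeta_0,\dots,\zeta_{M-1}$ with

$$
\{\zeta_d,\zeta_{d'}\}\ge\eta\qquad(d<d').\tag{5.5}
$$

Let $\xi_1,\dots,\xi_N$ be independent random variables with density $1/(\xi\log16M)$ on $[1/(4M),4]$. For $1\le d<M$,

$$
\mathbb E\sin d\xi_l=\frac1{\log16M}\int_{d/(4M)}^{4d}\frac{\sin y}y\,dy\ge\frac{\pi/2-1/4-1/2}{\log16M}\ge2\eta.
$$

Hoeffding's inequality states that an average of $N$ independent variables in $[-1,1]$ falls more than $\eta$ below its mean with probability at most $e^{-N\eta^2/2}$. Here this is at most $1/M$. Some outcome therefore has $N^{-1}\sum_l\sin d\xi_l\ge\eta$ for all $1\le d<M$. The vectors $\zeta_d:=N^{-1/2}(e^{\mathrm i d\xi_l})_l$ satisfy (5.5).

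Put $\lambda:=\eta/24$. Expand $t=\sum_{j\ge0}d_jM^{-j-1}$ in base $M$, using the greedy expansion for $t<1$ and all digits equal to $M-1$ for $t=1$. Define

$$
Z(t):=\sum_{j\ge0}\lambda^j\zeta_{d_j},\qquad Y(t):=\sum_{0\le i<j}\lambda^{i+j}\{\zeta_{d_i},\zeta_{d_j}\},
$$

$$
\Theta(t,s):=\{Z(t),Z(s)\}+Y(t)-Y(s).
$$

Let primes denote the quantities obtained by deleting the first digit. Then

$$
Z=\zeta_{d_0}+\lambda Z',\qquad Y=\lambda\{\zeta_{d_0},Z'\}+\lambda^2Y'.
$$

If $t$ and $s$ have the same first digit, it follows that $\Theta=\lambda^2\Theta'$. If the first digit of $t$ is smaller than that of $s$, then (5.5) and the bounds $|Z'|\le2$ and $|Y|\le3\lambda$ give $\Theta\ge\eta-12\lambda=\eta/2$.

Now let $t<s$, and let $j$ be the first place at which their digits differ. Then $h\le M^{-j}$, so

$$
\Theta(t,s)\ge\tfrac12\eta\lambda^{2j}\ge\tfrac12\eta h^\gamma,\qquad\gamma:=\frac{2\log(1/\lambda)}{\log M}.
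$$

Identify $\mathbb C^N$ with $\mathbb R^{2N}$ and take

$$
c:=0,\qquad\alpha:=Y,\qquad\beta:=(\mathrm iZ,-1),\qquad q:=(Z,Y).
$$

This is a $(2N+1)$-system. Since $\Theta$ is antisymmetric, its excess satisfies

$$
S(t,s)=(s-t)\Theta(t,s)\ge\tfrac12\eta h^{1+\gamma}\qquad\text{for all }t\ne s.
$$

Choose $M$ as large as possible subject to $2N+1\le k$. Then $\log M$ is of order $k^{1/3}$, and $\gamma=O(k^{-1/3}\log k)$. Take $\sigma_k:=\min\{\sigma_2,(1+\gamma)/2\}$ for large $k$, and $\sigma_k:=\sigma_2$ for the remaining $k\ge2$. Then (5.1) holds in every case, and Step 1 completes the proof. $\square$
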